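# Optimal System-Aware Unlearning: How Little Is Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

System-aware unlearning (Lu, Sekhari and Sridharan, 2025) lets a learner keep a small core set and answer deletion requests from that set alone. Existing accuracy guarantees need a well-specified noise model and a margin, and for general classes also an eluder-type dimension and a stable regression oracle. We remove these assumptions and determine the optimal core set size up to logarithmic factors.

For every class of VC dimension $d$, a core set of $\tilde O(d+K\min\{d,1/\alpha\})$ samples keeps the excess risk below $\alpha$ after any $K$ of its members are deleted. This size is necessary already for linear classification. When the $K$ requests depend on the data but not on the learner's randomness, the minimax realizable risk with $m$ of $n$ samples stored is
$$\tilde\Theta\left(\frac{d+K}{n}+\min\left\{\frac{dK}{n},\sqrt{\frac{dK}{mn}}\right\}\right),$$
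where the worst case is over partial concept classes. Our algorithms unlearn exactly, and our lower bounds also hold for approximate unlearning.

## 1 Introduction

A system that must honor deletion requests would like to store as little of its training data as possible. Under the traditional definition of unlearning, which compares the system with retraining on all remaining data, this is often impossible. Cherapanamjeri et al. (2025) showed that testing realizability under deletions can require $\Omega(n)$ memory even at constant VC dimension.

Lu, Sekhari and Sridharan (2025) proposed comparing the system instead with retraining on what remains of a subset $S'$ chosen in advance. For linear classification with $\mathbb E[y\mid x]=u^\top x$ and margin parameter $\bar\varepsilon$, their selective sampler stores about $d^2K/\bar\varepsilon^2$ samples to tolerate $K$ core set deletions. For general classes, its memory depends on an eluder-type dimension and its deletion capacity on the stability of regression. They asked whether approximate system-aware unlearning can save further memory.

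This leaves the basic questions about the model open. *Which classes can be unlearned from a small core set? What is the best tradeoff between its size, the deletion capacity and the risk?*

There are two simple baselines on realizable data. A uniform subsample needs about $(d+K)/\alpha$ points for risk $\alpha$. Keeping $O(K)$ disjoint compression sets needs about $dK$ points. Neither is optimal. For $K=1/\alpha=\sqrt d$ both use $d^{3/2}$ points, and we show that $\tilde O(d)$ suffice.

**Contributions.**

- Every class of finite VC dimension has an exact system-aware unlearning algorithm with a small core set, for arbitrary data distributions. With $m\ge d\,\mathrm{polylog}(n)$ stored samples, deleting *any* $K$ of them adds only $\tilde O(K/m)$ to the risk (Theorem 4.1).
- The optimal memory for $K$ core set deletions is $\tilde\Theta(d+K\min\{d,1/\alpha\})$, and linear classification is a worst case (Corollary 4.3).
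- For requests that are oblivious to the learner's randomness, we determine the whole tradeoff between $d,n,m,K$ and the risk (Theorems 5.1 and 5.2). In particular, $\tilde O(d)$ stored samples tolerate $\tilde\Omega(\alpha^2n)$ deletions, however large $d$ is. The matching lower bound uses a partial concept class.
- Both lower bounds hold for $(\varepsilon,\delta)$-unlearning with constant parameters. In the worst case, approximation therefore reduces the number of samples used by at most logarithmic factors.

## 2 Setup and Unlearning Definition

A dataset $S$ consists of records $(i,x_i,y_i)$, $i\in[n]$. Here $i$ is an identifier, and the pairs $(x_i,y_i)\in\mathcal X\times\{0,1\}$ are i.i.d. from a distribution $\mathcal D$. For a class $\mathcal F$ of VC dimension at most $d$, write
$$\mathrm{err}(f)=\Pr[f(x)\ne y],\qquad \mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}(f),\qquad \mathcal E(f)=\mathrm{err}(f)-\mathrm{opt}.$$
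We call $\mathcal D$ realizable if $\mathrm{opt}=0$. The usual rate of learning without deletions is
$$\Delta_n=\sqrt{\mathrm{opt}\cdot d/n}+d/n.$$
Predictors need not lie in $\mathcal F$.

Unless stated otherwise, $n\ge3$, $1\le d,K,m\le n$, and $\tilde O$ hides powers of $\log n$. The letters $C,c$ in bounds denote absolute constants. We make the usual measurability assumptions.

Let $\mathsf I_A(S,U)$ be everything an algorithm $A$ stores after learning on $S$ and deleting $U\subseteq S$. The predictor $A(S,U)$ is a function of this state.

**Definition 2.1 (System-aware unlearning; Lu et al., 2025).** $A$ is an $(\varepsilon,\delta)$-system-aware unlearning algorithm if for every $S$ there is $S'\subseteq S$ such that, for every $U\subseteq S$ and every event $F$,
$$\Pr[\mathsf I_A(S,U)\in F]\le e^\varepsilon\Pr[\mathsf I_A(S'\setminus U,\emptyset)\in F]+\delta,$$
and the same holds with the two states exchanged. It is *exact* if $\varepsilon=\delta=0$.

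We call $S'$ the core set. We allow $A$ to draw a seed $\omega$ independent of the data and to satisfy the definition for each fixed $\omega$. The core set may then depend on $\omega$, as in the random subsampling example of Lu et al. The algorithms of Section 4 use no seed. Related work is discussed in Appendix A.

### 2.1 How Do We Measure Memory?

We say that $A$ **uses $m$ samples** if one can take $|S'|\le m$ for every dataset of size $n$. Our algorithms store only $S'\setminus U$ and a predictor computed from it. Our lower bounds apply to every algorithm that uses $m$ samples, whatever it stores. They do not cover algorithms that have a large $S'$ and a short encoded state.

Definition 2.1 does not restrict how the *choice* of $S'$ depends on records that are later deleted. We claim no protection beyond that definition.

### 2.2 Who Chooses the Deletions?

Lu et al. study both core set deletions and total deletions. We treat the worst case of each.

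- **Core set deletions.** The requester sees $S'$ and deletes any $U$ with $|U\cap S'|\le K$.
- **Oblivious deletions.** The set $U$ has size at most $K$. It may depend arbitrarily on $\mathcal D$ and $S$, but not on $\omega$.

## 3 System-Aware Unlearning Algorithms via Lists

Our algorithms keep a few lists of records and take a majority vote of predictors fitted to the lists. Definition 2.1 requires the state to be computable from $S'\setminus U$ alone, so we record list membership in the choice of $S'$.

For $\ell$ lists, form $N=\lfloor n/(\ell+1)\rfloor$ cells of $\ell+1$ consecutive identifiers. The first record of a cell is its *leader*. The others are its *markers* $1,\dots,\ell$.

A **list scheme** has two parts. A selector maps $(S,\omega)$ to sets of leaders $C_1,\dots,C_\ell$. A deterministic decoder maps any $\ell$ sets of records to a predictor.

For a request $U$, let $U_t$ be the set of leaders $i$ such that $U$ contains $i$ or its $t$-th marker. These sets depend only on $U$, and $|\bigcup_tU_t|\le|U|$.

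**Lemma 3.1.** A list scheme with $\sum_t|C_t|\le m/2$ yields an exact system-aware unlearning algorithm that uses $m$ samples. After deleting $U$, it outputs the decoding of $(C_t\setminus U_t)_{t\le \ell}$.

*Proof.* If all $n$ identifiers are present, run the selector and store each $i\in C_t$ together with its $t$-th marker. On any other input, store the first $m$ records, or all of them if there are fewer. Let $S'$ be the stored set. To unlearn, erase $U$.

To predict, read list $t$ as the stored leaders whose $t$-th marker is also stored, and decode. On a full dataset this reads $C_t\setminus U_t$.

The state after unlearning is determined by $S'\setminus U$. Learning on $S'\setminus U$ stores all of it, so the two states are equal. ∎

From now on, $T$ is the least odd integer with $T\ge8\ln(2n)$. By Hoeffding's inequality, if $T$ independent votes each err with probability at most $1/4$, then their majority errs with probability at most $1/(2n)$.

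## 4 Optimal Memory for Core Set Deletions via Robust Teaching

An ordinary compression set can become useless when one point is erased. We look for sets whose quality decreases gradually.

Say that a set $C$ of leaders **teaches $c\in\mathcal F$ with slope $\lambda$** if, for every $f\in\mathcal F$,
$$\frac{|\{\text{leaders } i: f(x_i)\ne c(x_i)\}|}{N}\le\lambda\,|\{i\in C:f(x_i)\ne c(x_i)\}|.$$
After any $K$ points of $C$ are erased, every concept that agrees with $c$ on the rest is within distance $\lambda K$ of $c$.

Some concepts have no small teaching set at all. An example is the empty concept among singletons. We prove that every concept is nevertheless, outside $\tilde O(d)$ points, a majority of $T$ concepts with teaching sets of total size at most $m/2$ and slope $\tilde O(1/m)$ (Proposition B.2).

> **Algorithm 1: Unlearning via robust teaching**
>
> *Learn.* Let $\hat f$ be an empirical risk minimizer on $S$. Apply Proposition B.2 to $\hat f$ to obtain concepts $c^1,\dots,c^T$ and teaching sets $C^1,\dots,C^T$. Store the $2T$ lists $C_{t,y}=\{i\in C^t:c^t(x_i)=y\}$.
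>
> *Unlearn.* Erase $U$. For each $t$, find any $f^t\in\mathcal F$ that equals $y$ on what remains of $C_{t,y}$, for $y=0,1$. Return $\mathrm{Maj}(f^1,\dots,f^T)$.

**Theorem 4.1.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, and let $m\ge Cd\log^4n$. Algorithm 1 is a deterministic exact system-aware unlearning algorithm that uses $m$ samples. For every $\mathcal D$ and every $K$,
$$\mathbb E\Big[\max_{U:\,|U\cap S'|\le K}\mathcal E(A(S,U))\Big]=\tilde O\Big(\Delta_n+\frac Km\Big).$$
If $m\ge CdK\log^4n$, a variant achieves $\tilde O(\Delta_n+dK/n)$.

*Proof Sketch.* A weighted subsample bounds distances from the current concept up to a small additive error. We move to the concept whose distance is underestimated the most. By maximality, every remaining underestimate can be charged to the small set of points on which we moved. We subsample that set and repeat.

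After $O(\log n)$ rounds there is no additive error left, and the concept has moved very little. A minimax argument then writes $\hat f$ as an approximate majority of such concepts. The variant votes over $4K+1$ disjoint blocks. The full proof is in Appendix B. ∎

**Theorem 4.2.** Let $\mathcal F=\{x\mapsto\mathbb 1\{u^\top x>0\}:u\in\mathbb R^d\}$ with $d\ge2$, and put $r=\lfloor d/2\rfloor$. Let $A$ be an $(\varepsilon,\delta)$-system-aware algorithm that uses $m$ samples, with $\varepsilon<\infty$ and $\delta\le1/4$. For every sample size $n$:

1. If $m\le rK$, then some realizable distribution and some rule deleting at most $K$ records force expected risk at least $\frac1{16}\min\{1,K/m\}$.
2. If $m\le r/2$, then some realizable distribution forces expected risk at least $1/16$ with no deletions.

**Corollary 4.3.** Let $d\ge2$, $K\ge1$ and $\alpha<1/16$. Given $n\ge\tilde O(d/\alpha^2+dK/\alpha)$ records, the number of samples that must be used to keep expected excess risk at most $\alpha$ after $K$ core set deletions is
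$$\tilde\Theta\big(d+K\min\{d,1/\alpha\}\big).$$
The upper bound holds for every class of VC dimension $d$, and the lower bound holds for linear classifiers. The hidden factors are powers of $\log(dK/\alpha)$.

*Proof.* For the upper bound, ignore all but the first $\tilde O(d/\alpha^2+dK/\alpha)$ records and use the better part of Theorem 4.1. For the lower bound, Theorem 4.2 forces $m>r/2$ and $m\ge\min\{rK,K/(16\alpha)\}$. ∎

**Memory Required for Unlearning.** Finite VC dimension is necessary for learning. It therefore characterizes the classes that can be unlearned from a core set whose size does not grow with $n$.

**Deletion Time.** A request that misses $S'$ needs no update. Any other request needs at most $T$ searches for a consistent concept on at most $m$ points. For linear classifiers these are linear programs. We do not bound the time to select the core set.

## 5 The Optimal Tradeoff for Oblivious Deletions via Decoys

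A requester who cannot see the core set can be allowed far more than $m$ deletions.

In this section $\mathcal F$ may be a *partial* class, meaning $\mathcal F\subseteq\{0,1,\star\}^{\mathcal X}$ (Alon et al., 2021). The value $\star$ always counts as an error. A set is shattered if all its $\{0,1\}$-labelings occur. Partial classes include ordinary classes, and also express assumptions on the data such as a margin.

Let $\mathsf{Learn}$ be the compression-based consistent learner of Fact D.2.

> **Algorithm 2: Unlearning via decoy deletions**
>
> *Learn.* Let $V$ be a largest set of leaders that some $f\in\mathcal F$ labels correctly. Draw lists $C_1,\dots,C_T\subseteq V$ independently from the distribution of Lemma C.1, and store them.
>
> *Unlearn.* Erase $U$. Return the majority of the predictors $\mathsf{Learn}(C_t\setminus U_t)$.

**Theorem 5.1.** Let $\mathcal F$ be a partial class of VC dimension at most $d$, and let $m\ge Cd\log^3n$. Algorithm 2 is an exact system-aware unlearning algorithm that uses $m$ samples. For every $\mathcal D$ and every oblivious request of size at most $K$,
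$$\mathbb E\,\mathcal E(A(S,U))=\tilde O\left(\Delta_n+\frac Kn+\min\left\{\frac{dK}{n},\sqrt{\frac{dK}{mn}}\right\}\right).$$

*Proof Sketch.* By the minimax theorem, we may assume that $U$ comes from a known distribution. Before storing a list, we draw $r-1$ *decoy* requests from that distribution and remove them from the list.

The real request is then one of $r$ independent requests that play symmetric roles. It can account for at most a $1/r$ share of the variance of any prediction. The decoys cost about $rK$ errors, and the remaining variance costs about $dn/(mr)$. Balancing these gives the square root. The full proof is in Appendix C. ∎

**Theorem 5.2.** For all $d\ge2$, $n$, $m$ and $K$, there is a partial class of VC dimension at most $d$ with the following property. Every $(\varepsilon,\delta)$-system-aware algorithm that uses $m$ samples, with $\varepsilon\le1$ and $\delta\le1/4$, has expected risk at least
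$$c\left(\frac{d+K}{n}+\frac1{\log n}\min\left\{1,\frac{dK}{n},\sqrt{\frac{dK}{mn}}\right\}\right)$$
on some realizable distribution and some oblivious request of size at most $K$.

*Proof Sketch.* The positive points form an independent set in a random graph. Each edge is secret-shared between its endpoints. There are many negative points, each as heavy as the whole positive set, and the core set can describe only a few of them.

The requester picks a negative point and deletes its sampled positive neighbors. That point now looks like an unseen positive point, so the predictor must err on one or the other. A direct sum of such graphs gives the bound. The full proof is in Appendix C. ∎

**Deletion Capacity and Excess Risk.** For realizable data and $m\ge Cd\log^3n$, the two theorems match up to logarithmic factors. For $\alpha$ above the learning rate $\tilde O(d/n)$, the optimal total deletion capacity is
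$$K=\tilde\Theta\left(\alpha n\cdot\min\left\{1,\frac{1+\alpha m}{d}\right\}\right).$$
There are three regimes:

| Memory | Deletion capacity, up to logarithms |
|---|---|
| $m\le1/\alpha$ | $\alpha n/d$ |
| $1/\alpha\le m\le d/\alpha$ | $\alpha^2nm/d$ |
| $m\ge d/\alpha$ | $\alpha n$ |

So $\tilde O(d)$ samples already give the dimension-free capacity $\tilde\Omega(\alpha^2n)$. In the other direction, for $d$ larger than polylogarithmic, keeping the rate $\tilde O(d/n)$ after only $d$ deletions can require $\tilde\Omega(n)$ samples.

## 6 Conclusion

VC dimension determines which classes admit system-aware unlearning from a small core set. We found the optimal core set size against both kinds of requester, and exact algorithms attain it up to logarithmic factors.

Two questions remain. The last term of Theorem 5.2 is proved with a partial class, and we do not know whether a total class can force it. It is also open whether the same tradeoffs hold when the choice of the core set must itself be private.

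## Appendix A: Related Work

The closest work is Lu et al. (2025), from which we take the definition and the use of core sets. Deletion capacity is due to Sekhari et al. (2021). Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study memory when the reference is retraining on $S\setminus U$. Their lower bounds do not apply to Definition 2.1. Cianfarani and Cohen (2026) compare different kinds of requester when the learner retrains. Summaries that survive deletions or corruptions have also been studied for optimization problems (Kazemi et al., 2017; Prabhu et al., 2026).

Several of our ingredients come from elsewhere.

- Compression by a minimax majority vote follows Moran and Yehudayoff (2016) and David et al. (2016).
- Bays et al. (2021) wrote an arbitrary concept as a majority of concepts with small teaching sets, building on Chen et al. (2016); see also Hu et al. (2017). Those results give no guarantee when teaching examples are erased. Proposition B.2 adds a slope nearly inversely proportional to the size, at size nearly linear in $d$. The repeated perturbed maximization in its proof resembles the Borwein–Preiss variational principle.
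- Voting over disjoint blocks appears in Bourtoule et al. (2021) and Levine and Feizi (2021).
- The variance inequality behind the decoys is the classical Hoeffding–Hájek projection bound.
- The binary search distribution in Lemma B.3 follows the augmented-index idea of Feldman and Xiao (2014).
- Hanneke et al. (2022) show that poisoning aimed at a known test point can amplify error by a factor of $d$. Theorem 5.2 finds a similar factor for deletions and ordinary population risk. Here the cause is limited memory.

## Appendix B: Proofs from Section 4

### B.1 Notation

Put
$$J=\lceil\log_2(n+1)\rceil,\qquad D=\lceil d\ln(n+1)\rceil+2,\qquad L=32(J+1)D.$$
Let $\mathcal P\subseteq\{0,1\}^N$ be the restriction of $\mathcal F$ to $N\le n$ points. Sauer's lemma gives $|\mathcal P|e^{-D}\le1/4$.

Fix an integer $s$ with $L\le s\le N$, and put $\kappa=L/(8s)\le1/8$. We write $\{f\ne c\}$ for $\{i:f_i\ne c_i\}$, and $|v|$ for the total mass of a measure $v$ on $[N]$.

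### B.2 Robust Teaching

**Lemma B.1.** Let $\mu$ be a measure on $[N]$ with $|\mu|\le2$ and $\mu(i)\ge1/N$ for all $i$. For every $c_0\in\mathcal P$ there are $c\in\mathcal P$ and a measure $w$ such that:

1. $\mu(c\ne c_0)\le2\kappa$;
2. $|\mathrm{supp}\,w|\le2sJ$, and $w(i)\le11J\mu(i)+15/s$ for all $i$;
3. $\mu(f\ne c)\le w(f\ne c)$ for all $f\in\mathcal P$.

*Proof.* **Sampling.** We first show that for any nonzero measure $v$ and any $c'\in\mathcal P$ there is a measure $\hat v$, supported on at most $2s$ points, with $\hat v(i)\le v(i)+|v|/s$ and
$$v(f\ne c')\le2\hat v(f\ne c')+2D|v|/s\qquad\text{for all }f\in\mathcal P.\tag{1}$$

Keep each $i$ independently with probability $p_i=\min\{1,sv(i)/|v|\}$, and give it weight $\hat v(i)=v(i)/p_i$ if it is kept. Points with $p_i=1$ retain their weight. Other kept points get weight $|v|/s$.

Fix $f$. Let $X$ count the kept points of $\{f\ne c'\}$ that have $p_i<1$, and put $\xi=\mathbb EX$. Then
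$$\Pr[X\le\xi/2-D]\le e^{\xi/2-D}\,\mathbb Ee^{-X}\le e^{\xi/2-D-(1-1/e)\xi}\le e^{-D}.$$
Multiplying $\xi<2X+2D$ by $|v|/s$ gives (1) for this $f$. So (1) fails for some $f$ with probability at most $1/4$. By Markov's inequality, the support exceeds $2s$ with probability at most $1/2$. Hence $\hat v$ exists.

**Iteration.** We construct triples $(c_j,w_j,v_j)$ with $v_j\le2\mu$, $|v_j|\le2\kappa^j$ and
$$\mu(f\ne c_j)\le(w_j+v_j)(f\ne c_j)\qquad\text{for all }f\in\mathcal P.\tag{2}$$
Start with $w_0=0$ and $v_0=\mu$. Stop when $v_j=0$.

Otherwise, take $\hat v_j$ from (1) for $(v_j,c_j)$, and set $w_{j+1}=(1+1/J)(w_j+2\hat v_j)$. By (1) and (2),
$$\mu(f\ne c_j)\le\frac{J}{J+1}\,w_{j+1}(f\ne c_j)+\frac{2D|v_j|}{s}.\tag{3}$$
Let $c_{j+1}$ maximize $(\mu-w_{j+1})(f\ne c_j)$ over $f\in\mathcal P$. Put $E=\{c_{j+1}\ne c_j\}$ and $v_{j+1}=2\mu\mathbb 1_E$.

The choice $f=c_j$ has value zero, so $w_{j+1}(E)\le\mu(E)$. Substituting in (3) gives
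$$\mu(E)\le2(J+1)D|v_j|/s=\kappa|v_j|/2.\tag{4}$$
Thus $|v_{j+1}|\le\kappa|v_j|$.

To check (2) at step $j+1$, fix $f$ and let $Y=\{f\ne c_{j+1}\}$. Then $\{f\ne c_j\}=Y\triangle E$. Maximality of $c_{j+1}$ gives
$$(\mu-w_{j+1})(Y\setminus E)\le(\mu-w_{j+1})(Y\cap E)\le\mu(Y\cap E).$$
Therefore $\mu(Y)\le w_{j+1}(Y)+2\mu(Y\cap E)$, which is (2).

**Termination.** For $j\ge1$, a nonzero $v_j$ has mass at least $2/N>2\kappa^J$. So the process stops at some $j\le J$. Take $c=c_j$ and $w=w_j$.

Part 3 is (2). Part 1 follows by summing (4). For part 2, note that $w\le2e\sum_j\hat v_j$, where the sum has at most $J$ terms and $\hat v_j(i)\le2\mu(i)+2\kappa^j/s$. ∎

**Proposition B.2.** For every $c_0\in\mathcal P$ there are $c^1,\dots,c^T\in\mathcal P$ whose majority differs from $c_0$ on fewer than $L$ points, such that each $c^t$ is taught with slope $37J/s$ by a set of at most $2sJ$ points.

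*Proof.* Let $\mathcal P^*$ be the set of concepts that have such a teaching set. Let $q$ be any distribution on $[N]$ with all $q(i)\le1/L$. Apply Lemma B.1 to
$$\mu(i)=1/N+8\kappa q(i).$$
This measure has $|\mu|\le2$ and $\mu(i)\le2/s$, so $w(i)\le37J/s$. By part 3, $\mathrm{supp}\,w$ teaches $c$ with that slope, so $c\in\mathcal P^*$. By part 1, $q(c\ne c_0)\le1/4$.

The minimax theorem now gives a random $c\in\mathcal P^*$ with $\mathbb E\,q(c\ne c_0)\le1/4$ for all such $q$. Taking $q$ uniform on $L$ points shows that fewer than $L$ points have $\Pr[c_i\ne(c_0)_i]>1/4$.

Draw $T$ independent copies of $c$. With probability at least $1/2$, their majority agrees with $c_0$ at every other point. ∎

### B.3 Proof of Theorem 4.1

Use $\ell=2T$ lists and $s=\min\{N,\lfloor m/(4JT)\rfloor\}$. If $N<L$, then $d/n=\tilde\Omega(1)$ and storing nothing meets the bound. Otherwise the assumption on $m$ gives $s\ge L$.

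The lists have total size at most $2sJT\le m/2$, so Lemma 3.1 gives exact unlearning. On lists with no consistent concept, which do not arise from a full dataset, the decoder returns a fixed predictor.

Only $U\cap S'$ affects the state, so assume $|U|\le K$. Each $f^t$ exists, since $c^t$ is a candidate. It differs from $c^t$ on at most $K$ points of $C^t$. Hence the output $g$ differs from $\hat f$ on a fraction of the leaders that is at most
$$\frac LN+\frac{37JTK}{s}=\tilde O\Big(\frac dn+\frac Km\Big).$$

Consider all sets $\{x:\mathrm{Maj}(f^1,\dots,f^T)(x)\ne f(x)\}$ with $f,f^1,\dots,f^T\in\mathcal F$. They have at most $(2N+1)^{d(T+1)}$ traces on $2N$ points. By Fact D.1, with probability $1-1/n^2$, simultaneously for all $U$,
$$\Pr_x[g(x)\ne\hat f(x)]=\tilde O(d/n+K/m).$$
Adding $\mathbb E\,\mathcal E(\hat f)=\tilde O(\Delta_n)$ proves the first bound.

For the variant, split the leaders by identifier into $4K+1$ blocks of size $N'=\lfloor N/(4K+1)\rfloor$. If $N'<L$, the bound is trivial. Otherwise run the construction in each block, with the same $\hat f$ and with $s=L$. The blocks can share the $2T$ lists, because an identifier determines its block. This uses at most $4LJT(4K+1)\le m$ samples. Output the majority of the block predictors.

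At most $K$ blocks are touched by $U$. By Fact D.1 and a union bound, with probability $1-1/n$ the predictor of every untouched block differs from $\hat f$ on mass $\tilde O(d/N')=\tilde O(dK/n)$.

Wherever the final majority differs from $\hat f$, at least $K+1$ untouched blocks do too. By Markov's inequality, this set has mass at most four times that bound. ∎

### B.4 Proof of Theorem 4.2

Let $H$ be a large integer. For each $j\in[r]$, draw independent fair bits $\theta_{j,1},\dots,\theta_{j,H}$, and set
$$\tau_j=\sum_{l\le H}\theta_{j,l}2^{-l}+2^{-H-1},\qquad a_{j,k}=\sum_{l<k}\theta_{j,l}2^{-l}+2^{-k}.$$
Then $\tau_j>a_{j,k}$ exactly when $\theta_{j,k}=1$. So the vector $u=\sum_j(\tau_je_{2j-1}+e_{2j})$ gives the label $\theta_{j,k}$ to the point $x_{j,k}=e_{2j-1}-a_{j,k}e_{2j}$.

Call $\{x_{j,k}\}_{k\le H}$ *plane $j$*. Let $\mathcal D_\theta$ spread mass $p_j$ uniformly on plane $j$, and put any remaining mass on the origin with label $0$. This distribution is realizable.

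**Lemma B.3.** Let $U$ be any function of $(S,\omega)$, and let $G_j$ be the event that $S'\setminus U$ has no record in plane $j$. Then, as $H\to\infty$,
$$\mathbb E\,\mathrm{err}(A(S,U))\ge\frac{1-\delta}{4}\sum_jp_j\Pr[G_j]-o(1).$$

*Proof.* The point $x_{j,k}$ depends only on bits before $\theta_{j,k}$. So the mistakes of a fixed classifier on plane $j$ are independent fair coins. Its error on that plane is below $1/4$ with probability at most $e^{-H/8}$.

Let $g=A(S'\setminus U,\emptyset)$ be the reference predictor. Condition on $\omega$, the coins of the reference run, the position $(j',k)$ or origin of every record, and the bits of all planes other than $j$. On $G_j$, the input of the reference run is one of at most $2^n$ datasets fixed by this conditioning. Hence
$$\Pr[G_j\text{ holds and }g\text{ has error}<1/4\text{ on plane }j]\le2^ne^{-H/8}.$$

Now apply Definition 2.1 for each fixed $(\theta,S,\omega)$. The same probability for $A(S,U)$ is at most $e^\varepsilon2^ne^{-H/8}+\delta\Pr[G_j]$. On the rest of $G_j$, plane $j$ contributes at least $p_j/4$ to the risk. Sum over $j$. ∎

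To prove Theorem 4.2, take $p_j=1/r$.

If $m\le rK$, let $k=\min\{r,\lfloor rK/m\rfloor\}\ge\frac r2\min\{1,K/m\}$. The $k$ planes with the fewest records of $S'$ hold at most $km/r\le K$ of them. Delete these records, so that $G_j$ holds for at least $k$ planes.

If $m\le r/2$, then $G_j$ holds for at least half the planes with $U=\emptyset$.

In both cases, Lemma B.3 with large $H$ gives the stated bound on average over $\theta$, and hence for some $\theta$. ∎

## Appendix C: Proofs from Section 5

### C.1 Decoy Deletions

Fix $S$ and the realizable set $V$ of leaders. With $k$ as in Fact D.2, put $D=\lceil k\ln n\rceil+2=O(d\log^2n)$. On subsets of $V$, the learner $\mathsf{Learn}$ has at most $n^k+1\le e^{D-1}$ possible outputs.

Suppose $Q$ contains each element $i$ of a set $W\subseteq V$ independently with probability $p_i$. A classifier whose mistakes in $W$ have total $p$-weight above $y$ is correct on $Q$ with probability at most $e^{-y}$. A union bound and integration over $y$ give
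$$\mathbb E\sum_{i\in W}p_i\,\mathbb 1\{\mathsf{Learn}(Q)\text{ errs on }i\}\le D.\tag{5}$$

For a distribution $\pi$ on subsets of $V$, define
$$F_i(\pi,U)=\Pr_{Q\sim\pi}[\mathsf{Learn}(Q\setminus U)\text{ errs on }i].$$

**Lemma C.1.** For every integer $s\ge20D$ there is a distribution $\pi$ on subsets of $V$ of size at most $4s$ such that, for every $U$ with $|U|\le K$,
$$\sum_{i\in V}\big(F_i(\pi,U)-\tfrac16\big)_+^2\le\Phi:=\min\Big\{800DK,\ 21K+21\sqrt{DNK/s}\Big\}.$$

*Proof.* **A common construction.** Fix a distribution $\nu$ on sets of size at most $K'$, a number $\sigma\in\{0,s\}$, and positive integers $r,L$ with $L\ge20rK'$. We may assume $|V|\ge L$. Otherwise the sum in the lemma is below $L$ for every $\pi$, which suffices in both uses below.

Let $q$ be a distribution on $V$ with all $q_i\le1/L$. Put each $i\in V$ into $Q$ independently with probability
$$p_i=\min\{1,\ \sigma/N+20Dq_i\}.$$
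Independently, draw $U^1,\dots,U^r$ i.i.d. from $\nu$. Let $X_i$ indicate that $\mathsf{Learn}(Q\setminus\bigcup_jU^j)$ errs on $i$.

Condition on the sets $U^j$ and apply (5) to $W=V\setminus\bigcup_jU^j$. Every mistake in $W$ has $p_i<1$, and at most $rK'$ points of $V$ lie outside $W$. Thus
$$\sum_iq_i\,\mathbb EX_i\le\frac1{20}+\frac{rK'}{L}\le\frac1{10},\qquad\text{and, if }\sigma=s,\qquad\sum_i\mathbb EX_i\le\frac{DN}{s}+rK'.\tag{6}$$

The vector $(\mathbb EX_i)_i$ is continuous in $q$, so these vectors have a compact convex hull. By the minimax theorem, we can choose $q$ at random so that the averaged vector has inner product at most $1/10$ with every admissible $q$. Fix this random choice.

Then $\mathbb EX_i\le1/10$ outside an exceptional set of fewer than $L$ points. The second inequality in (6) still holds. Given $q$, the set $Q$ has mean size at most $2s$. Chernoff's bound therefore gives
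$$\Pr[|Q|>4s]\le e^{-2s/3}<1/24.$$
Replacing oversized sets by $\emptyset$ changes each $F_i$ by less than $1/24=1/6-1/8$. So in both bounds below it suffices to use the threshold $1/8$ and ignore the size limit.

**The first bound.** Let $\nu$ be the point mass on $\emptyset$, and take $K'=0$, $r=1$, $\sigma=0$ and $L=800DK$. Let $\pi$ be the law of $Q$.

Any $U$ of size at most $K$ meets $Q$ with probability at most $20DK/L=1/40$. So $F_i(\pi,U)\le1/10+1/40=1/8$ outside the exceptional set. The sum is therefore at most $L$.

**The second bound.** The sum in the lemma is convex and continuous in $\pi$, and there are finitely many sets $U$. By the minimax theorem, it suffices to find, for each distribution $\nu$ on requests, a $\pi$ that meets the bound on average over $U\sim\nu$.

Take $K'=K$, $\sigma=s$, $r=\lceil\sqrt{DN/(sK)}\rceil$ and $L=20rK$. Let $\pi$ be the law of $Q\setminus(U^2\cup\dots\cup U^r)$. Then
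$$F_i(\pi,U^1)=\mathbb E[X_i\mid U^1].$$

By symmetry, the variables $Y_j=\mathbb E[X_i\mid U^j]-\mathbb EX_i$ are i.i.d. with mean zero. They also satisfy $\mathrm{Cov}(X_i,Y_j)=\mathrm{Var}\,Y_1$. Therefore
$$0\le\mathrm{Var}\Big(X_i-\sum_jY_j\Big)=\mathrm{Var}\,X_i-r\,\mathrm{Var}\,Y_1,$$
and so $\mathrm{Var}_{U\sim\nu}F_i(\pi,U)\le\mathbb EX_i/r$.

Outside the exceptional set, the mean of $F_i(\pi,U)$ is below $1/8$. Using (6),
$$\mathbb E_{U\sim\nu}\sum_i\big(F_i(\pi,U)-\tfrac18\big)_+^2\le L+\frac1r\sum_i\mathbb EX_i\le20rK+\frac{DN}{sr}+K\le21K+21\sqrt{\frac{DNK}{s}}.\qquad∎$$

### C.2 Proof of Theorem 5.1

Use $\ell=T$ lists and $s=\lfloor m/(8T)\rfloor$. The assumption on $m$ gives $s\ge20D$. The lists have total size at most $4sT\le m/2$, so Lemma 3.1 gives exact unlearning.

Fix $S$. Because the request is oblivious, this also fixes $U_1,\dots,U_T$. By Lemma C.1, for each $t$ at most $144\Phi$ points of $V$ have $F_i(\pi,U_t)>1/4$. At any point that is in none of these $T$ sets, the majority errs with probability at most $1/(2n)$. So the expected number of mistakes on $V$ is at most $144T\Phi+1$.

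Since $V$ is a largest realizable set, $\mathbb E[N-|V|]\le N\cdot\mathrm{opt}$. The expected empirical error on the leaders is therefore at most $\mathrm{opt}+R$, where
$$R=\frac{144T\Phi+1}{N}=\tilde O\left(\min\left\{\frac{dK}{n},\ \frac Kn+\sqrt{\frac{dK}{mn}}\right\}\right).$$

The output is a fixed function of $kT=\tilde O(d)$ entries, each of which is a leader's labeled example or a blank. Fact D.3 and Jensen's inequality bound its expected excess risk by
$$R+\tilde O\big(\sqrt{(\mathrm{opt}+R)d/n}+d/n\big)=\tilde O(\Delta_n+R).\qquad∎$$

### C.3 Proof of Theorem 5.2

It suffices to prove each term separately and use the class for the largest one.

The term $d/n$ is the classical lower bound with no deletions (Ehrenfeucht et al., 1989).

For the term $K/n$, apply Lemma B.3 in $\mathbb R^2$ with one plane of mass $K/(2n)$. Delete all records in that plane if there are at most $K$, and otherwise delete nothing. By Markov's inequality, $\Pr[G_1]\ge1/2$. The expected risk is thus $\Omega(K/n)$.

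**Parameters.** For the last term, put
$$\beta_0=\frac{10^{-3}}{\ln n}\min\left\{1,\frac{dK}{n},\sqrt{\frac{dK}{mn}}\right\}.$$
We may assume $\beta_0>2K/n$, since otherwise the term $K/n$ suffices. Define
$$B=\lceil1/\beta_0\rceil,\quad\beta=\frac1{B+1},\quad b=\Big\lceil\frac{10n\beta}{K}\Big\rceil,\quad v=\lceil4b\ln n\rceil+1,\quad r=\lfloor d/v\rfloor.$$
Then $\beta_0/2\le\beta\le\beta_0$, $B<n$, and $10\le b\le11n\beta/K$. Also $v\le55n\beta\ln n/K\le d$. It follows that $r\ge d/(2v)$ and
$$rB\ge\frac{dK}{110\,n\beta_0^2\ln n}\ge9000\,m\ln n.\tag{7}$$

Let $M$ be a large integer. The $o(1)$ terms below vanish as $M\to\infty$, uniformly over algorithms.

**The class.** The domain consists of vertices $(a,\iota,\sigma)\in[r]\times[M]\times\mathbb Z_b^M$. We call $a$ the *copy* and $\iota$ the *index*. Distinct vertices $(a,\iota,\sigma)$ and $(a,\iota',\sigma')$ in the same copy are adjacent if
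$$\sigma(\iota')+\sigma'(\iota)=0.$$
The class contains every partial $f$ such that, in each copy, $f^{-1}(1)$ is independent and $f^{-1}(0)$ contains no independent set of size $v$.

A shattered set can be labeled all $1$ and also all $0$. So it has fewer than $v$ vertices in each copy, and the VC dimension is at most $rv\le d$.

**A random instance.** Generate each copy $a$ independently as follows.

- The positive vertices are $P_{a,\iota}=(a,\iota,\sigma_{a,\iota})$ for $\iota\in[M]$. For each unordered pair $\iota\ne\iota'$, the pair $(\sigma_{a,\iota}(\iota'),\sigma_{a,\iota'}(\iota))$ is uniform among pairs with nonzero sum. Diagonal entries are uniform. All these choices are independent.
- The negative vertices $Z_{a,1},\dots,Z_{a,B}$ are independent uniform vertices of copy $a$.

Give each positive vertex label $1$ and mass $\beta/(rM)$. Give each negative vertex label $0$ and mass $\beta/r$. We draw $S$ by first drawing the *names* of its $n$ vertices. The names are independent of the vertices' values.

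With probability $1-o(1)$, the negative vertices have distinct indices and differ from all positive vertices. Given distinct indices, the edges between negative vertices of a copy are independent, each with probability $1/b$. Some copy then has an independent set of $v$ negative vertices with probability at most
$$rB^ve^{-v(v-1)/(2b)}\le n^{1-v}\le0.01.$$
So the instance is realizable with probability at least $0.99-o(1)$.

**The request.** Let $R_a\subseteq[M]$ be the indices of the sampled positive vertices in copy $a$. If $Z_{a,j}=(a,\iota,\sigma)$, put
$$\Gamma_{a,j}=\{u\in R_a:\sigma(u)+\sigma_{a,u}(\iota)=0\}.$$
Choose independent uniform targets $j_a\in[B]$. Let $U$ contain all records of the vertices $P_{a,u}$ with $u\in\Gamma_{a,j_a}$, over all copies $a$. Then $\mathbb E|U|=n\beta/b\le K/10$, so $\Pr[|U|>K]\le0.1$.

Let $g=A(S'\setminus U,\emptyset)$ be the reference predictor. The next two steps show that $g$ treats a target almost as it treats a random positive vertex.

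**Step 1: the core set says little about a typical target.** Let $W$ consist of $\omega$, the names in $S$, all positive vertices, and all sets $\Gamma_{a,j}$. Given $W$, the negative vertices are independent. Denote their conditional laws by $\lambda_{a,j}$.

Let $I$ be the set of identifiers in $S'$. It takes at most $(n+1)^m$ values. Let $\mathcal J$ be the set of names of negative vertices that have a record in $I$, so $|\mathcal J|\le m$. Let $\lambda'_{a,j}$ be the law of $Z_{a,j}$ given $(W,I,Z_{\mathcal J})$.

By the chain rule, and superadditivity of relative entropy against a product measure,
$$\mathbb E\sum_{(a,j)\notin\mathcal J}\mathrm{KL}(\lambda'_{a,j}\,\|\,\lambda_{a,j})\le\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Z\mid W,I)\,\Big\|\bigotimes_{a,j}\lambda_{a,j}\Big)=\mathsf{MI}(Z;I\mid W)\le m\ln(n+1).$$
Pinsker's inequality, Jensen's inequality and (7) now give
$$\frac1{rB}\sum_{a,j}\mathbb E\,\mathrm{TV}(\lambda'_{a,j},\lambda_{a,j})\le\frac m{rB}+\sqrt{\frac{m\ln(n+1)}{2rB}}\le0.02.$$

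The predictor $g$ is determined by $(W,I,Z_{\mathcal J})$, the targets, and the coins of the reference run. The targets and coins are independent of $(W,Z)$. Hence
$$\frac1r\sum_a\mathbb E\,g(Z_{a,j_a})\ge\frac1r\sum_a\mathbb E\,\lambda_{a,j_a}(g=1)-0.02.\tag{8}$$

**Step 2: a draw from $\lambda_{a,j_a}$ looks positive.** Fix $a$, and abbreviate $R=R_a$, $\Gamma=\Gamma_{a,j_a}$ and $\sigma_u=\sigma_{a,u}$. For a classifier $h$ and an index $\iota$, define two probabilities that $h(a,\iota,\sigma)=1$.

- For $\phi_\iota(h)$, the vector $\sigma$ is uniform subject to $\sigma(u)=-\sigma_u(\iota)$ for $u\in\Gamma$, and $\sigma(u)\ne-\sigma_u(\iota)$ for $u\in R\setminus\Gamma$.
- For $\psi_\iota(h)$, the vector $\sigma$ is uniform subject to $\sigma(u)\ne-\sigma_u(\iota)$ for all $u\in R$.

Every index admits the same number of vectors of the first kind. So the index is uniform under $\lambda_{a,j_a}$, and
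$$\lambda_{a,j_a}(g=1)=\frac1M\sum_\iota\phi_\iota(g).$$

Let $\mathcal G$ consist of all the randomness except the unsampled positive vertices of copy $a$. It determines $g$. For $\iota\notin R$, the second law above is the law of $\sigma_\iota$ given $\mathcal G$. Thus $\mathbb E\,g(P_{a,\iota})=\mathbb E\,\psi_\iota(g)$ when restricted to the event $\iota\notin R$.

Call $\iota$ *free* if it is not in $R$ and is not the index of a negative vertex in copy $a$. At most $2n$ indices are not free. For free $\iota$, put $e_\iota=(\sigma_u(\iota))_{u\in\Gamma}$.

Condition on all of $\mathcal G$ except these vectors $e_\iota$. The set $\Gamma$ does not depend on any entry $\sigma_u(\iota)$ with $\iota$ free. So the vectors $e_\iota$ remain independent and uniform.

For fixed $h$ and free $\iota$, the difference $\phi_\iota(h)-\psi_\iota(h)$ lies in $[-1,1]$ and depends only on $e_\iota$. It has mean zero, because after averaging over $e_\iota$ both laws make $\sigma|_\Gamma$ uniform and treat all other coordinates identically.

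The dataset $S'\setminus U$ contains no record of a vertex $P_{a,u}$ with $u\in\Gamma$. So $g$ is one of at most $2^n$ classifiers fixed by the conditioning. Hoeffding's inequality and a union bound over these classifiers give
$$\mathbb E\,\Big|\frac1M\sum_\iota\big(\phi_\iota(g)-\psi_\iota(g)\big)\Big|=O\big(\sqrt{n/M}\big).$$
Since $|R|\le n$, we conclude that
$$\mathbb E\,\lambda_{a,j_a}(g=1)\ge\mathbb E\,\frac1M\sum_\iota g(P_{a,\iota})-o(1).\tag{9}$$

**Step 3: the risk.** For a classifier $h$, define
$$X(h)=\frac1{2r}\sum_a\Big(h(Z_{a,j_a})+1-\frac1M\sum_\iota h(P_{a,\iota})\Big)\in[0,1].$$
Then $\mathrm{err}(h)\ge2\beta X(h)$. For large $M$, (8) and (9) give $\mathbb EX(g)\ge0.48$.

Let $G$ be the event that the instance is realizable and $|U|\le K$. For large $M$ we have $\Pr[G]\ge0.88$, so $\mathbb E[X(g)\mathbb 1_G]\ge0.36$.

Fix the instance, the targets, $S$ and $\omega$. Applying Definition 2.1 to the level sets of $X$ gives
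$$\mathbb EX(g)\le e^\varepsilon\,\mathbb EX(A(S,U))+\delta.$$
Therefore
$$\mathbb E\big[X(A(S,U))\mathbb 1_G\big]\ge(0.36-0.25)/e\ge0.04.$$

Some realizable instance and some choice of targets attain this bound. For them, $U$ is a function of $S$ alone. The rule that deletes $U$ when $|U|\le K$, and nothing otherwise, is oblivious. It forces expected risk at least $0.08\beta\ge0.04\beta_0$. ∎

## Appendix D: Helpful Theorems

**Fact D.1 (Relative VC bounds; see Boucheron et al., 2005, Section 5).** Suppose a family of sets has at most $\Pi$ traces on any $2N$ points. With probability $1-\eta$ over $N$ i.i.d. points, every set in the family has probability at most
$$2\cdot(\text{its empirical frequency})+C\ln(4\Pi/\eta)/N.$$
Also, an empirical risk minimizer over a total class of VC dimension $d$ has expected excess risk $\tilde O(\Delta_n)$.

**Fact D.2 (Compression for partial classes; Alon et al., 2021).** For a partial class of VC dimension at most $d$, there are $k=O(d\log n)$ and a map $\rho$ from $k$-tuples of labeled examples to total classifiers with the following property. Every nonempty realizable set $Q$ of at most $n$ examples contains a $k$-tuple, with repetitions allowed, whose image under $\rho$ is correct on all of $Q$.

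To obtain this form, train the one-inclusion predictor of Haussler et al. (1994) on $3d$ draws from any distribution on $Q$. Its expected error is at most $1/3$. By the minimax theorem and Hoeffding's inequality, some majority of $O(\log n)$ such predictors is correct on $Q$.

We define $\mathsf{Learn}(Q)$ as the image of the first suitable tuple in identifier order. If there is none, for instance when $Q=\emptyset$, it is the constant $0$.

**Fact D.3 (Generalization from compression; David et al., 2016).** Fix a map from $k'$-tuples of labeled examples and blanks to classifiers. Put $\Lambda=(k'\ln(N+1)+\ln(1/\eta))/N$. With probability $1-\eta$ over $N$ i.i.d. examples, every classifier $g$ obtained from a tuple of these examples and blanks satisfies
$$\mathrm{err}(g)\le\widehat{\mathrm{err}}(g)+C\Big(\sqrt{\widehat{\mathrm{err}}(g)\,\Lambda}+\Lambda\Big),$$
where $\widehat{\mathrm{err}}$ is the error on the $N$ examples.
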